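# LINEAR PRICES FOR END-TO-END DELAY AND LOSS GUARANTEES: MATCHING EVERY SCHEDULER OF INDEPENDENT STATIONARY FLUID SOURCES WITH LOGARITHMIC SPEEDUP

Claude

*Autonomous unpublished manuscript*

Market models of integrated-services networks take as given a convex relation between Quality of Service (QoS) and resources. We construct such a relation and determine what it costs. We consider fluid networks with fixed routes and independent stationary sources of arbitrary distribution and finite mean. Each connection has its own end-to-end deadline and a loss tolerance of at most 1/2. We give a polytope, defined link by link through effective bandwidths, that contains every set of connections that a centralized scheduler with knowledge of the future can serve. Conversely, a causal, link-local scheduler serves every point of the polytope, with no relaxation of QoS, when capacities are multiplied by $O(1+\log hJ)$. Here $h$ is the length of the longest route and $J$ is the number of loss classes, which are spaced doubly exponentially. Hence, for price-taking users with concave quasilinear utilities and divisible connections, linear prices with this speedup attain at least the welfare of the best scheduler on the original network. The order is optimal among locally defined markets with causal schedulers. For a single deadline class and a single loss class, a sharper bound is of optimal order among all convex markets.

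## 1. INTRODUCTION

A network that promises delay and loss guarantees to bursty traffic must decide which connections to accept. Prices can decentralize this decision if each guarantee can be expressed as a bundle of commodities, and if the bundles of different connections add up.

There are three reasons to doubt that this is possible: (i) statistical multiplexing creates economies of scale, so the set of acceptable loads need not be convex; (ii) guarantees are end-to-end, and queueing makes independent sources dependent after the first hop; and (iii) the most urgent traffic need not be the least tolerant of loss, so no priority order is obviously right.

Thomas, Teneketzis, and MacKie-Mason (2002), following Low and Varaiya (1993), describe a market in which service providers assemble connections from resources sold at the links. They assume that the bundles guaranteeing each service form a known, strictly convex set. They note that convexity can fail, and ask how to find a convex substitute and how inefficient it is. We study this question with the strongest natural benchmark: everything that any scheduler could deliver, with or without reservations.

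The usual candidate for an additive measure of traffic is the effective bandwidth (Hui 1988, Kelly 1996), which Courcoubetis et al. (2000) use for charging. Its exactness is known in limiting regimes, such as that of many sources; see Wischik (1999) for networks. Statistical network calculus gives nonasymptotic sufficient conditions for particular schedulers (Boorstyn et al. 2000, Ciucu et al. 2006). The closest predecessor of our work is Kleinberg et al. (2000), who prove nonasymptotic bounds in both directions for effective bandwidths. Their demands are static random rates with a common overflow probability, so buffering and deadlines do not arise.

Another literature studies multihop scheduling with deadlines. Deng et al. (2019) show that a capacity factor of order $\log h+\log(1/\delta)$ lets an online policy deliver a fraction $1-\delta$ of the optimal total number of packets, and that a logarithmic dependence on $h$ is needed. Singh and Kumar (2019) and Tsanikidis and Ghaderi (2023) obtain near-optimal weighted throughput for stochastic arrivals when capacities are large. These results concern aggregate throughput. To our knowledge, no earlier result gives a two-sided, nonasymptotic, additive description of individual delay and loss guarantees for general sources in a network.

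Under the assumptions of §2, our contributions are: (1) a proof that finitely many linear effective-bandwidth constraints per link are necessary under every scheduler; (2) a link-local scheduler for which the same constraints are sufficient, with a speedup that does not otherwise depend on the size of the network or the number of users; (3) the resulting welfare guarantee for linear prices; and (4) lower bounds showing what convexity, locality, and causality each cost. The results concern orders of growth, and our constants are large.

We state the model in §2. In §3 we define the commodities and prove necessity. In §4 we describe (§4.1) and analyze (§4.2) the market and its scheduler. The lower bounds are in §5, and §6 reviews the assumptions.

## 2. PROBLEM FORMULATION

A network has a finite set of links, and link $l$ has capacity $C_l>0$. There is a finite set $\mathbf M$ of connection *types*. Type $i$ has:

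- a route $V_i$, which is a sequence of at most $h$ distinct links;
- a deadline $D_i>0$ and a loss tolerance $\varepsilon_i\in[0,1/2]$;
- a traffic law, where $A_i(I)$ denotes the amount generated in the time interval $I$.

ASSUMPTION (A1). *Each $A_i$ is a stationary random measure on $\mathbb R$ with mean rate $m_i\in(0,\infty)$. Different connections, including those of the same type, are independent.*

ASSUMPTION (A2). *Traffic is divisible, buffers are unlimited, and propagation delays are zero.*

Assumption (A1) allows instantaneous bursts, infinite variance, and arbitrary dependence over time.

The network starts empty at time 0. A *schedule with speedup $s$* either discards a unit of traffic or gives it nondecreasing crossing times along its route, none before its generation. At most $sC_l|I|$ units may cross link $l$ in any interval $I$. Traffic is *lost* unless it crosses its last link within $D_i$ of its generation.

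A *scheduler* is any measurable, possibly randomized, rule that maps traffic realizations to schedules. It may be centralized and may use the future. It is *causal* if its actions up to time $t$ depend only on the traffic up to time $t$ and on independent randomization. It *serves* a set of connections if each connection, of type $i$ say, satisfies

$$\limsup_{t\to\infty}\frac1t\,E[\text{lost traffic generated in }[0,t)]\le\varepsilon_i m_i. \tag{1}$$

Let $\mathcal A(s)$ be the set of vectors $x\in\mathbb Z_+^{\mathbf M}$ of connection counts that some scheduler serves with speedup $s$.

The types are partitioned among users, and $x^j$ is the part of $x$ that belongs to user $j$.

ASSUMPTION (A3). *Users are price takers with quasilinear preferences. Their utilities $u_j(x^j)$ are continuous and concave on the nonnegative orthant.*

The benchmark is

$$\max_{x\in\mathcal A(1)}\ \sum_j u_j(x^j). \qquad\textbf{(MAX)}$$

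As in Thomas et al. (2002), market demands may be fractional. A real $x_i$ stands for $\lfloor x_i\rfloor$ connections and one more independent connection whose traffic is multiplied by $x_i-\lfloor x_i\rfloor$. That connection has the same deadline and tolerance, and (1) applies to it with its own mean rate.

## 3. EXISTENCE OF A LINEAR DESCRIPTION OF QUALITY OF SERVICE

Let $T_i$ be the integer power of two with $D_i/4<T_i\le D_i/2$. The *blocks* of type $i$ are the intervals $[nT_i,(n+1)T_i)$. Let $\underline C_i=\min_{l\in V_i}C_l$, and define

$$B_i(n)=\min\{A_i([nT_i,(n+1)T_i)),\ 5\underline C_iT_i\},\qquad \mu_i=\frac{EB_i(0)}{T_i},\qquad \eta_i=1-\frac{(1-\varepsilon_i)m_i}{\mu_i}.$$

The on-time part of a block crosses the slowest link during an interval of length $T_i+D_i\le5T_i$. Without speedup it is therefore at most $B_i(n)$. Call $B_i(n)$ minus the on-time part the *deficit* of the block. Since $\varepsilon_im_i=(m_i-\mu_i)+\eta_i\mu_i$, requirement (1) is equivalent to

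$$\text{long-run expected deficit per unit time}\ \le\ \eta_i\mu_i. \tag{2}$$

We call $\eta_i\le\varepsilon_i$ the *residual tolerance*. It equals $\varepsilon_i$ if blocks are never clipped. A type with $\eta_i<0$ cannot occur in $\mathcal A(1)$, and we delete such types.

The *loss class* $\beta_i$ is the least element of $\{0\}\cup\{2^{-2^n}:n=0,1,\dots\}$ that is at least $\eta_i$. Thus

$$\beta_i^2\le\eta_i\le\beta_i\le1/2. \tag{3}$$

Let $G$ be the number of distinct $T_i$, the *deadline classes*, and let $J$ be the number of distinct $\beta_i$. If $\eta_{\min}$ is the least positive residual tolerance, then $J\le2+\log_2\log_2(1/\eta_{\min})$. For example, $\eta_{\min}\ge10^{-12}$ gives $J\le7$.

Each link sells $GJ$ commodities, one for each deadline class $T$ and loss class $\beta$. For $T\ge T_i$ and $\beta>0$ put

$$X_i(T)=\frac1T\sum_{n=0}^{T/T_i-1}B_i(n)\in[0,5\underline C_i],\qquad \theta_\beta=\frac{\ln(1/\beta)}{24}.$$

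If $l\in V_i$, $T_i\le T$, and $\beta_i\le\beta$, a connection of type $i$ requires

$$r^i_{l,T,\beta}=\frac{C_l}{\theta_\beta}\ln E\exp\!\Big(\frac{\theta_\beta X_i(T)}{C_l}\Big) \tag{4}$$

units of commodity $(l,T,\beta)$. For $\beta=0$ we read (4) as $\operatorname{ess\,sup}X_i(T)$. All other requirements are zero. Expression (4) is the effective bandwidth of Kelly (1996), applied to the clipped source. Define

$$\mathcal P=\Big\{x\in\mathbb R_+^{\mathbf M}:\ \sum_ix_i\,r^i_{l,T,\beta}\le36\,C_l\ \text{ for all }l,T,\beta\Big\}. \tag{5}$$

THEOREM 3.1. *Under (A1) and (A2), $\mathcal A(1)\subseteq\mathcal P$.*

PROOF. Fix $x\in\mathcal A(1)$, a scheduler that serves it, and a commodity $(l,T,\beta)$. Choose units so that $C_l=1$. Let $S$ be the set of connections $c$ through $l$ with $T_c\le T$ and $\beta_c\le\beta$. Their deadlines are at most $4T$. Put $Y=\sum_{c\in S}X_c(T)$, a sum of independent variables in $[0,5]$.

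The on-time traffic that $S$ generates in $[0,t)$ is at most $t+4T$. By (2), $\sum_S(1-\eta_c)\mu_c\le1$, and so $\sum_S\mu_c\le2$.

The on-time traffic that $S$ generates in $[nT,(n+1)T)$ is at most $5T$. By stationarity, the expected total deficit of the blocks in this interval is at least $T\,E(Y-5)_+$. Using (2) again,

$$E(Y-5)_+\le\sum_S\eta_c\mu_c\le2\beta. \tag{6}$$

If $\beta=0$, then $Y\le5$ almost surely. By independence the essential suprema of the summands add up to at most 5, as required.

If $\beta>0$, then (6) gives $P(Y>7)\le\beta$. We now use the stopping argument of Hoffmann-Jørgensen (1974). Add the summands in a fixed order, and stop when the partial sum first exceeds 7. At that point it is at most 12. Given the stopping index, the remaining summands keep their joint law, so their sum is stochastically at most $Y$. Hence $P(Y>12+y)\le\beta P(Y>y)$ for $y\ge0$, and $P(Y>12n)\le\beta^n$ for all integers $n\ge0$.

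Thus $Y$ is stochastically at most $12Z$, where $Z\ge1$ is geometric with $P(Z>n)=\beta^n$. Therefore

$$Ee^{\theta_\beta Y}\le E\beta^{-Z/2}=1+\beta^{-1/2}\le\beta^{-3/2}=e^{36\theta_\beta}.$$

Taking logarithms and using independence gives the constraint in (5). □

## 4. A COMPETITIVE MARKET AND ITS SCHEDULER

Let $N$ be the least power of two with $N\ge2\max\{h,J\}$, and let $\bar\beta=\max_i\beta_i$. Define

$$g=\min\{G,\,2\log_2N\},\qquad \rho=\frac{\ln N}{\ln\max\{1/\bar\beta,\ \ln N\}},\qquad \kappa=430(g+\rho),\qquad s^*=3\kappa, \tag{7}$$

with $\rho=0$ if $\bar\beta=0$. Since $\rho\le\log_2N$, we always have $s^*=O(1+\log hJ)$. If $G$ and $J$ are bounded and all tolerances are at most $1/h$, then (3) gives $s^*=O(1)$, however long the routes are.

### 4.1. Description of the Market

**Providers and Users.** The owner of link $l$ supplies $36C_l$ units of each of its commodities. At commodity prices $\lambda\ge0$, service providers sell type $i$ at its cost $p_i=\lambda\cdot r^i$. Each user maximizes utility minus payment. A pair $(\lambda,x)$ is an *equilibrium* if $x$ consists of such maximizers, $x\in\mathcal P$, and every commodity in excess supply has price zero.

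This is the market of Thomas et al. (2002) with the QoS set of type $i$ equal to $\{r^i\}$. Given the list of commodities, $r^i$ depends only on the type's own description and on the capacities along its route.

**Sources.** We use smoothing at the ingress (Reisslein et al. 2002), time frames (Golestani 1991), and local deadlines coordinated along the route (Andrews and Zhang 1999).

Let $\tau_i$ be the integer power of $N$ with $N\tau_i\le T_i<N^2\tau_i$. A *frame* is an interval $[n\tau,(n+1)\tau)$ with $n\ge0$, where $\tau$ is a power of $N$ between $\min_i\tau_i$ and $\max_i\tau_i$. Under inclusion, the frames form a forest in which every nonleaf has $N$ children.

At the end of block $n$, a source of type $i$ keeps $B_i(n)$ units and discards the rest. A fractional connection keeps the corresponding fraction of $B_i(n)$. The source cuts what it keeps into $T_i/(2\tau_i)$ equal *pieces*, labeled with the class $\beta_i$. At the $p$th link of the route, piece $q$ is assigned the $(q+p-1)$th frame of length $\tau_i$ within block $n+1$.

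This frame exists because $h\le N/2\le T_i/(2\tau_i)$. A piece that crosses one link in its assigned frame is at the next link when its next frame begins. If it crosses all links in this way, its delay is at most $2T_i\le D_i$.

**Links.** At link $l$, a piece is *inside* a frame $I$ if its assigned frame is contained in $I$. Call $I$ *$\beta$-overloaded* if the pieces of class at most $\beta$ that reach $l$ and are inside $I$ have total size greater than $\kappa C_l|I|$. Pieces that $l$ itself discards are included in this total.

When a frame $I$ begins, the link discards a piece of class $\beta$ assigned to $I$ if either of the following holds:

- **(R1)** The pieces present that have class at most $\beta$ and are assigned to $I$ itself total more than $\kappa C_l|I|$.
- **(R2)** $I$ is contained in the parent of a $\beta$-overloaded frame that has already ended.

All other pieces are *accepted*. They are transmitted at rate $s^*C_l$, with preemptive priority to shorter frames.

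The rule is causal and uses only what the link observes. In particular, it uses no traffic statistics. Rule (R2) suspends a class for a while after an overload, which prevents urgent, loss-tolerant traffic from starving patient, loss-sensitive traffic.

### 4.2. Analysis of the Market

THEOREM 4.1. *Under (A1) and (A2), the scheduler of §4.1 serves every $x\in\mathcal P$ with speedup $s^*$. In particular,*

$$\mathcal A(1)\ \subseteq\ \mathcal P\cap\mathbb Z^{\mathbf M}\ \subseteq\ \mathcal A(s^*).$$

PROOF. There are three steps: (i) accepted pieces are never late; (ii) a given frame is unlikely to carry a large load; and (iii) each connection has few discarded pieces. They correspond to the following propositions, which are proved in Appendices A, B, and C.

For a link $l$, a connection $c$ through it, and a frame $I$, let $w_c(I)$ be the total size of the pieces of $c$ inside $I$, divided by $2C_l|I|$. Here we count pieces whether or not they survive to reach $l$. Thus $w_c$ depends only on the source of $c$, and these quantities are independent across connections.

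PROPOSITION 4.1. *For every traffic realization, the pieces that link $l$ accepts inside a frame $I$ total at most $3\kappa C_l|I|$. Every accepted piece is transmitted within its frame.*

PROPOSITION 4.2. *Let $x\in\mathcal P$ and $y=100(g+\rho)$. For every link, frame $I$, and loss class $\beta$,*

$$P\Big(\sum_{c:\,\beta_c\le\beta}w_c(I)>y\Big)\le\frac{\beta^2}{N^2}.$$

PROPOSITION 4.3. *Let $x\in\mathcal P$. In each root frame $I_0$, the expected amount of connection $c$ discarded by any one link is at most $2\beta_c^2\mu_c|I_0|/N$.*

For a fractional connection, $\mu_c$ denotes the correspondingly scaled mean.

By Proposition 4.1, deficits arise only from discards at links. A route has at most $N/2$ links. By Proposition 4.3 and (3), the long-run expected deficit rate of $c$ is at most $\beta_c^2\mu_c\le\eta_c\mu_c$. This is (2). □

THEOREM 4.2. *Under (A1)–(A3), the market has an equilibrium. In every equilibrium, total utility is at least the value of* (**MAX**), *and the scheduler of §4.1 serves the allocation with speedup $s^*$.*

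PROOF. By Jensen's inequality every nonzero entry of $r^i$ is at least $\mu_i>0$, and every $r^i$ has such an entry. Hence $\mathcal P$ is compact, and total utility has a maximizer on it. The constraints (5) hold strictly at $x=0$, so Lagrange multipliers $\lambda$ exist. The Lagrangian separates across users, and the maximizer together with $\lambda$ is an equilibrium.

Let $(\lambda,x)$ be any equilibrium and let $R$ be the supply vector, so that $p\cdot x=\lambda\cdot R$. For every $z\in\mathcal P$,

$$\sum_ju_j(x^j)-\lambda\cdot R\ \ge\ \sum_ju_j(z^j)-p\cdot z\ \ge\ \sum_ju_j(z^j)-\lambda\cdot R.$$

By Theorem 3.1 this applies to every $z\in\mathcal A(1)$. Theorem 4.1 gives the last assertion. □

## 5. LIMITS OF MARKETS FOR QUALITY OF SERVICE

A *convex market* has any finite list of commodities, a supply $R\ge0$, and nonempty compact convex sets $F^i$ of nonnegative bundles. It accepts

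$$Q=\Big\{x\ge0:\ \sum_ix_ir^i\le R\text{ for some }r^i\in F^i\Big\}.$$

The set $Q$ is closed, convex, and closed downward. If it omits a point of $\mathcal A(1)$, a separating hyperplane gives nonnegative linear utilities for which the market falls short of (**MAX**). So a convex market that matches (**MAX**) for all utilities must accept the convex hull of $\mathcal A(1)$.

To define locality, fix $h$ and a finite catalogue of triples (traffic law, deadline, tolerance). Consider all networks with unit capacities and routes of $h$ links. A *local design* gives every link the same supply vector. It gives each catalogue entry a set of admissible bundles, indexed by position along the route and independent of the network. These sets need not be convex. The design accepts a set of connections if admissible bundles can be chosen within the supplies. The market of §4 is both convex and local.

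THEOREM 5.1. *The following hold in the model of §2.*

(i) *Convexity. Let $m\ge k\ge4$ be integers, $h=m^{k-1}$, and $\varepsilon=k/(2m)$. There is an instance with routes of $h$ links, $G=J=1$, and $\eta_i=\varepsilon_i=\varepsilon$, in which the convex hull of $\mathcal A(1)$ contains an integer vector that belongs to $\mathcal A(s)$ only if*

$$s\ \ge\ \frac{k}{32}\ \ge\ \frac{\ln h}{64\ln\max\{1/\varepsilon,\ \ln h\}}.$$

(ii) *Locality. For every $h$ there is a catalogue with $J=1$ that has the following property. Any local design that accepts all of $\mathcal A(1)$ on a line of $h$ links also accepts, on another network, a vector that belongs to $\mathcal A(s)$ only if $s\ge\ln h-1$.*

(iii) *Causality. For every integer $d\ge1$ there is a single-link instance with $J\le2^d$, and a vector in $\mathcal A(1)$, that no causal scheduler serves with speedup $s\le d/4$.*

The proofs are in Appendices D, E, and F. Part (i) matches (7) up to a constant factor when $G=J=1$. It applies to every convex market, even one whose scheduler knows the future. Parts (ii) and (iii) show that $1+\log hJ$ is the optimal worst-case order for local designs with causal schedulers.

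## 6. CONCLUSIONS—REFLECTIONS

For independent stationary fluid traffic on fixed routes, the convex relation between QoS and resources that pricing models assume can be constructed. The cost is a logarithmic factor in capacity. Four features of the result deserve comment.

(1) *The comparison uses extra capacity.* We do not claim a welfare ratio at equal capacities. The constant in (7) has not been optimized and is too large for engineering use.

(2) *A gap remains for nonlocal markets.* With many deadline classes, Theorem 5.1 does not exclude a nonlocal convex market whose dependence on $h$ is $\log h/\log\log h$ instead of $\log h$.

(3) *The traffic model is idealized.* We do not treat indivisible packets, scarce buffers, adaptive routing, or dependence between sources. An equilibrium may contain one fractional connection of each type.

(4) *The economy is static and competitive.* Users take prices as given, and the requirements (4) are computed from the true traffic laws. Enforcing them by measurement, in the manner of Courcoubetis et al. (2000), is a natural next step.

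## APPENDIX A

### Proof of Proposition 4.1

Set $C_l=1$ and use induction on the length of $I$. Apply (R1) to the largest accepted class among the pieces assigned to $I$ itself. It shows that the accepted pieces assigned to $I$ total at most $\kappa|I|$. This settles the case of a leaf.

Otherwise let $I_1,\dots,I_N$ be the children of $I$ in time order. Let $b_n$ be the least class for which $I_n$ is overloaded, with $b_n=\infty$ if there is none. Call $n$ a *record* if $b_n$ is finite and smaller than all earlier $b_{n'}$. There are at most $J$ records. By induction, each contributes at most $3\kappa|I|/N$.

Suppose $n$ is not a record. Then either $b_n=\infty$, or some earlier child is overloaded for all classes $\beta\ge b_n$. In the second case (R2) discards all pieces of these classes inside $I_n$. In both cases $I_n$ is not overloaded for the largest class accepted inside it, so it contributes at most $\kappa|I|/N$.

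The total accepted inside $I$ is therefore at most

$$\kappa|I|\,(1+1+2J/N)\le3\kappa|I|.$$

For the second claim, suppose that $I$ is an earliest-ending frame with an accepted piece that is unfinished at its end. Throughout $I$ the link is busy with pieces whose frames are no longer than $I$. No piece is left over from a frame that ended earlier, so all these pieces are inside $I$. The link thus transmits $3\kappa|I|$ units of them without finishing, which contradicts the first claim. □

## APPENDIX B

### Proof of Proposition 4.2

Set $C_l=1$. For $f\in[0,1]$, Jensen's inequality gives $Ee^{\theta fX}\le(Ee^{\theta X})^f$. Hence (5) remains valid as a sum over individual connections, with each fractional connection represented by its scaled clipped traffic. The constraint with the largest $T$ and $\beta$, together with Jensen's inequality, gives

$$\sum_{c\text{ through }l}\mu_c\le36. \tag{8}$$

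Connections with $\tau_c>|I|$ have $w_c(I)=0$. For each other connection we define $\xi_c\ge w_c(I)$ as follows.

*Case 1: $T_c\le|I|$.* The pieces inside $I$ come from $|I|/T_c$ consecutive blocks. Let $\xi_c$ be the clipped volume of those blocks divided by $|I|$.

*Case 2: $\tau_c\le|I|<T_c$.* Then $I$ lies in one block, say block $n+1$. It holds at most $|I|/\tau_c$ pieces of $c$, each of size $2\tau_cB_c(n)/T_c$. Let $\xi_c=B_c(n)/T_c$.

Near time 0 these definitions may involve block $-1$, which only increases $\xi_c$. The $\xi_c$ are independent, and

$$0\le w_c(I)\le\xi_c\le5,\qquad E\xi_c=\mu_c. \tag{9}$$

Now restrict attention to connections of class at most $\beta$. Put those of Case 1 into one group, and let $T$ be their largest block length. Each of their $\xi_c$ is an average of $|I|/T$ variables distributed as $X_c(T)$. By convexity, $Ee^{\theta\xi_c}\le Ee^{\theta X_c(T)}$ for $\theta\ge0$, and the same comparison holds for essential suprema.

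Group the connections of Case 2 by their block length $T$. For them $\xi_c$ is distributed as $X_c(T)$. Since $|I|<T<N^2|I|$, there are at most $2\log_2N-1$ such groups.

There are thus at most $g$ nonempty groups, and each is controlled by one constraint $(l,T,\beta)$ of (5). Let $\Xi$ be the sum of the $\xi_c$ over all groups. If $\beta=0$, then $\Xi\le36g<y$ almost surely. If $\beta>0$, independence gives $Ee^{\theta_\beta\Xi}\le e^{36g\theta_\beta}$, and we distinguish two ranges.

If $1/\beta\ge\ln N$, then $1/\beta\ge\max\{1/\bar\beta,\ln N\}$, and so $\beta^\rho\le1/N$. Since $y-36g\ge48(1+\rho)$, Markov's inequality gives

$$P(\Xi>y)\le\beta^{2+2\rho}\le\beta^2/N^2.$$

If $1/\beta<\ln N$, then $\ln N>2$ and $\rho=\ln N/\ln\ln N\ge\sqrt{\ln N}$. By (8) and (9), $\Xi$ is a sum of independent variables in $[0,5]$ with total mean at most 36. Chernoff's bound gives

$$P(\Xi>y)\le(36e/y)^{y/5}\le\rho^{-20\rho}\le N^{-10}\le\beta^2/N^2,$$

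where the last step uses $\beta>1/N$. □

## APPENDIX C

### Proof of Proposition 4.3

Set $C_l=1$, $\beta=\beta_c$, $\pi=\beta^2/N^2$, and $y'=y+5$. Let $S$ be the set of connections through $l$, other than $c$, of class at most $\beta$. Put $W(I)=\sum_{c'\in S}w_{c'}(I)$, and call $I$ *heavy* if $W(I)>2y'$.

By (9), a $\beta$-overloaded frame has $W(I)>\kappa/2-5$. Since $\kappa\ge4y+30$, every such frame is heavy. Let $\Omega$ be the union of the heavy frames in $I_0$. We bound its length by a covering argument, which avoids a union bound over time scales.

Call a piece of a connection in $S$ *marked* if its assigned frame $I$ has $W(I)>y'$. By (9), a piece of $c'$ is marked only if the connections in $S\setminus\{c'\}$ contribute more than $y$ to $W(I)$. That event is independent of the size of the piece, and it has probability at most $\pi$ by Proposition 4.2. By (8) and (9),

$$E[\text{marked volume inside }I_0]\le2\pi|I_0|\sum_S\mu_{c'}\le72\pi|I_0|.$$

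Within any frame $I$, consider the maximal subframes with $W\le y'$. They are disjoint, and every unmarked piece of $S$ inside $I$ is inside one of them. Hence the unmarked volume inside $I$ is at most $2y'|I|$.

The volume of $S$ inside a heavy frame $I$ exceeds $4y'|I|$, so more than $2y'|I|$ of it is marked. Summing over the maximal heavy frames, which are disjoint, gives

$$E|\Omega|\le\frac{72\pi|I_0|}{2y'}\le\pi|I_0|.$$

Let $\Omega^*$ be the union of the heavy frames in $I_0$ and their parents, where these exist. It suffices to use the maximal heavy frames, so $|\Omega^*|\le N|\Omega|$. By (R1) and (R2), every piece of $c$ discarded at $l$ has its frame contained in $\Omega^*$. Moreover, $\Omega^*$ is independent of the source of $c$.

Each frame of length $\tau_c$ is assigned at most one piece of $c$, of expected size at most $2\tau_c\mu_c$. The expected discarded volume is therefore at most

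$$\sum_{I\subseteq I_0,\ |I|=\tau_c}2\tau_c\mu_c\,P(I\subseteq\Omega^*)\le2\mu_cE|\Omega^*|\le2\mu_cN\pi|I_0|=\frac{2\beta^2\mu_c|I_0|}{N}.\qquad\square$$

## APPENDIX D

### Proof of Theorem 5.1(i)

The types are the pairs $(a,v)\in\{1,\dots,k\}\times\{1,\dots,m\}$. The links are the vectors $z\in\{1,\dots,m\}^k$, each of capacity 2. Type $(a,v)$ uses, in lexicographic order, the $m^{k-1}$ links with $z_a=v$. (Private connecting links turn these routes into paths in a graph and at most double their length.)

Every source emits a unit burst once every $m$ time units, with uniformly random phase. The deadline is 1 and the tolerance is $\varepsilon$. No block is clipped.

Let $x^{(a)}$ consist of $k$ connections of each type $(a,v)$, $v=1,\dots,m$. These $m$ routes are disjoint. Divide time into slots of length $1/2$. If a burst is the only one on its route in its slot, send it across all links simultaneously in the next slot. Otherwise discard it. The loss fraction is at most $(k-1)/(2m)\le\varepsilon$, so $x^{(a)}\in\mathcal A(1)$.

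The average of $x^{(1)},\dots,x^{(k)}$ has one connection of each type. Suppose that it is served with speedup $s$, and consider the bursts generated in $[n,n+1)$. Let $Z_a$ be the number of them with first index $a$. It is binomial with parameters $m$ and $1/m$, so $EZ_a^2\le2$.

Let $y_a\in[0,1]$ be the largest on-time amount from this interval among the connections $(a,v)$, attained at $v=z_a$. All $k$ maximizers cross the link $z$ during $[n,n+2]$. Hence $\sum_ay_a^2\le\sum_ay_a\le4s$. By the Cauchy–Schwarz inequality, the expected on-time volume is at most

$$E\sum_aZ_ay_a\le\sqrt{2k\cdot4s}.$$

The offered rate is $k$, and at least half of it must be on time. Thus $s\ge k/32$.

Finally, $k\ge4$ gives $\ln h\ge(k-1)\ln k\ge k$. Hence

$$\ln m\le\ln k+\ln(1/\varepsilon)\le2\ln\max\{1/\varepsilon,\ln h\}.$$

Since $k>\ln h/\ln m$, the second inequality follows. □

## APPENDIX E

### Proof of Theorem 5.1(ii)

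We use a classical fact (Horn 1974). On one server of rate $C$, preemptive earliest-deadline-first scheduling meets all deadlines if, for every interval of length $t$, the work released and due within it is at most $Ct$.

Catalogue entry $k=1,\dots,h$ emits a unit burst once every $h$ time units, with uniformly random phase. Its deadline is $k$ and its tolerance is zero. No block is clipped.

Place one connection of each entry on a common line of $h$ links. The work released and due in an interval of length $t$ is at most

$$\#\{(k,n):1\le k\le h,\ n\ge0,\ k+nh\le t\}\le t.$$

Running the same schedule on all links therefore serves these connections. So the design has admissible bundles, one for each entry, that together fit the supply at every position.

The second network has a line $e_1,\dots,e_h$ and additional private links. For each $k$ and $q=0,\dots,\lfloor h/k\rfloor-1$, there is a connection $(k,q)$ of entry $k$. Its $p$th link is $e_p$ if $qk<p\le(q+1)k$, and is private otherwise. Each link carries at most one connection of each entry, all at the same position. The same bundles fit, so the design accepts.

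Fix $\delta\in(0,1)$. With positive probability, every connection $(k,q)$ bursts in $[qk,qk+\delta)$. This pattern then repeats in every period.

Consider an on-time unit of such a burst, and let $t_p$ be its crossing time at $e_p$. Take the first $p\in\{qk+1,\dots,(q+1)k\}$ with $t_p\le p+\delta$. The deadline guarantees that one exists. Also $t_p\ge p-1$: this follows from the release time if $p=qk+1$, and from $t_p\ge t_{p-1}>p-1$ otherwise.

So every on-time unit crosses some $e_p$ during $[p-1,p+\delta]$. At most $sh(1+\delta)$ units can do so. Zero loss therefore requires

$$sh(1+\delta)\ge\sum_{k=1}^h\lfloor h/k\rfloor\ge h(\ln h-1).$$

Letting $\delta\to0$ completes the proof. □

## APPENDIX F

### Proof of Theorem 5.1(iii)

The construction is related in spirit to the speedup lower bound of Chrobak et al. (2003) for overloaded systems.

Number the $M=2^{d+1}-1$ dyadic intervals $I_v=[a_v,b_v)\subseteq[0,1)$ of length at least $2^{-d}$ by $v=1,\dots,M$ in preorder, with left children first. Let $\ell(v)$ be the largest index in the subtree of $v$. Then $u>\ell(v)$ implies $a_u\ge b_v$.

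Let $\delta>0$ be small and $\nu_v=\delta^{2^v}$. The link has capacity 4. Source $v$ is a stationary renewal process of bursts of size $|I_v|$. Each gap between bursts is 1 plus an exponential time of rate $\nu_v$. The deadline is $|I_v|/2$, and the tolerance is

$$\varepsilon_v=2\sum_{u>\ell(v)}\nu_u\le4\delta^{2^{\ell(v)+1}}.$$

No block is clipped, and $\ell(v)$ is always a leaf. Hence $J\le2^d$. Take one connection of each type.

*The vector belongs to $\mathcal A(1)$.* Discard a burst of $v$ if some $u>\ell(v)$ bursts less than one time unit before or after it. By independence, the loss fraction is at most $\varepsilon_v$.

Two retained bursts less than one time unit apart come from an ancestor and a proper descendant. Their sizes are therefore distinct powers of two. In an interval of length $t\le1$, the bursts released and due have sizes at most $2t$, so they total at most $4t$. For $t>1$ they total at most $2\lceil t\rceil\le4t$. The fact quoted in Appendix E shows that all retained bursts can be delivered on time.

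*No causal scheduler suffices.* Suppose that one does, with $4s\le d$. Put $\gamma=2^{-d-1}$. Let $E_n$ be the event that every source $u$ bursts in $[n+a_u,n+a_u+\gamma)$. Then

$$P(E_n)=\prod_u\frac{\gamma\nu_u}{1+\nu_u}\ge2^{-M}\prod_u\gamma\nu_u.$$

On $E_n$, a volume $d+1$ is released and due within $[n,n+1]$, so at least one unit is lost. Let $F_{n,v}$ be the event that source $v$ loses at least $1/M$ units of the traffic it generates in $[n+a_v,n+a_v+\gamma)$. Then $E_n\subseteq\bigcup_vF_{n,v}$.

By causality, $F_{n,v}$ is determined by the scheduler's randomization and the traffic before $n+b_v$. Given these, the sources $u>\ell(v)$ are independent, and each bursts in its prescribed interval with probability at most $\gamma\nu_u$. Hence

$$P(E_n)\le\sum_vP(F_{n,v})\prod_{u>\ell(v)}\gamma\nu_u.$$

By (1) and $m_v\le1$, the upper long-run average of $P(F_{n,v})$ over $n$ is at most $M\varepsilon_v$. Average the last display over $n$ and divide by $\prod_u\gamma\nu_u$. Since $\prod_{u\le\ell}\nu_u=\delta^{2^{\ell+1}-2}$, we obtain

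$$2^{-M}\le\sum_v\frac{M\varepsilon_v}{\prod_{u\le\ell(v)}\gamma\nu_u}\le4M^2\gamma^{-M}\delta^2.$$

This is false for sufficiently small $\delta$. □
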